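# Bernstein Rates for Convex Learning in High Dimension: A Separation Between Batch and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which learning algorithms can replace the Lipschitz constant $G$ of a convex loss by a bound $\sigma$ on the standard deviation of its subgradients, as Bernstein's inequality does for the range of a random variable. The hypotheses form a Euclidean unit ball and the loss need not be smooth. We prove that, in polynomially large dimension, the best worst-case excess risk of batch learning is of order $\sqrt{G\sigma/n}$. The lower bound covers empirical risk minimization with any data-independent penalty, variance penalization with a bounded weight, Gibbs posteriors, and full-batch gradient methods. In contrast, we prove an empirical Bernstein inequality for the excess risk of a one-pass proximal algorithm. Minimizing this bound gives the rate $\sigma/\sqrt n+G/n$, up to $\ln\ln n$ factors, without knowledge of $\sigma$. When $\sigma$ is known, two minimizations on disjoint parts of the sample suffice.

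## 1 INTRODUCTION

Empirical Bernstein inequalities suggest a learning principle: minimize the bound, and obtain a risk governed by a variance rather than a range. In the *batch* setting, this principle underlies sample variance penalization [Maurer and Pontil, 2009], its convex surrogate [Duchi and Namkoong, 2019], and the minimization of PAC-Bayesian bounds such as that of Tolstikhin and Seldin [2013]. For online learning, Peel et al. [2013] proposed to estimate the variance by evaluating each hypothesis on the next two examples. They asked for an online algorithm minimizing such a bound, for excess risk bounds of the same kind, and for a comparison with the PAC-Bayesian approach. We study these questions for convex losses, and find that the principle succeeds online and fails in batch.

Consider a convex $G$-Lipschitz loss on the unit ball, whose subgradient at each fixed point has variance at most $\sigma^2$. Regularized empirical risk minimization has excess risk $\mathcal O(G/\sqrt n)$ in every dimension [Shalev-Shwartz et al., 2009]. This is a rate of Hoeffding type. Its Bernstein counterpart would be $\sigma/\sqrt n+G/n$. Our main result (Theorems 1 and 2) is that, in high dimension, the optimal rate of batch learning is

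$$\sqrt{\frac{G\sigma}{n}},$$

the geometric mean of $G/\sqrt n$ and $\sigma/\sqrt n$. Here a batch learner may adaptively differentiate the empirical risk, minimize it with arbitrary penalties, and sample from its Gibbs distributions. The dimension we need is polynomial in $n$, $G/\sigma$ and the *logarithm* of the number of these operations. The same lower bound holds for the minimizers of variance-penalized criteria, in a dimension that is also polynomial in the weight of the variance.

An online algorithm does reach the Bernstein rate, up to $\ln\ln n$ factors, and it certifies its own excess risk (Theorem 3 and Corollary 1). For $G=1$ and $\sigma=n^{-1/2}$, the batch rate is $n^{-3/4}$, while the online rate is at most of order $(\ln\ln n)/n$.

Several weaknesses of batch learning are already known. Unpenalized empirical risk minimization can overfit [Shalev-Shwartz et al., 2009, Feldman, 2016, Burla and Livni, 2026], but a ridge penalty repairs these examples. It can also miss instance-dependent rates [Jiang and Pananjady, 2026]. Full-batch gradient methods need more iterations than stochastic ones [Amir et al., 2021], but they reach $G/\sqrt n$ given enough iterations. Arbitrary penalties can fail when the individual losses are not convex [Sekhari et al., 2021]. Our lower bound uses convex Lipschitz losses, and neither a better penalty nor polynomially many more iterations remove it.

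As for upper bounds, the variance-based analysis of Liu and Tong [2024] retains a term $G/\sqrt n$ for nonsmooth risks. Chen et al. [2024] treat nonsmooth losses online, with a larger measure of noise in which the supremum over hypotheses is inside the expectation.

Section 2 fixes the setting and recalls two tools. Section 3 determines the rate of batch learning. Section 4 gives the empirical Bernstein inequality for online learning. Section 5 shows, on the regularized objective used by Pegasos, that one split of the sample removes the obstruction.

## 2 PRELIMINARIES

### 2.1 Convex Learning Problems

Let $W$ be the closed Euclidean unit ball of $\mathbb R^d$. Minima over hypotheses are taken on $W$, and all procedures are assumed measurable.

**Definition 1** ($(G,\sigma)$-problem)**.** Let $0<\sigma\le G$. A $(G,\sigma)$-*problem* consists of a distribution $\mathcal D$ and an integrable loss $\ell(w,z)$ that is convex and $G$-Lipschitz in $w\in\mathbb R^d$. We require that some choice of subgradients $g(w,z)$ satisfies, for $Z\sim\mathcal D$,

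$$\mathbb E\,\|g(w,Z)-\mathbb E\,g(w,Z)\|^2\le\sigma^2\qquad\text{for every }w\in W. \tag{1}$$

The risk is $R(w)=\mathbb E\,\ell(w,Z)$, with minimum $R^*=R(w^*)$. Given independent examples $Z_1,Z_2,\dots$ drawn from $\mathcal D$, the empirical risk and the sample variance are

$$\hat R_n(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \hat S_n(w)=\frac1n\sum_{i=1}^n\big(\ell(w,Z_i)-\hat R_n(w)\big)^2 .$$

For a distribution $\rho$ on $W$, we write $R(\rho)$, $\hat R_n(\rho)$ and $\hat S_n(\rho)$ for the averages over $w\sim\rho$.

### 2.2 Concentration Inequalities

The first lemma collects standard martingale bounds.

**Lemma 1.** *Each of the following three inequalities holds with probability at least $1-\delta$. For a martingale difference sequence $Y_1,\dots,Y_n$ and a fixed $\lambda>0$ with $|\lambda Y_t|\le1/2$,*

$$\sum_tY_t\le\lambda\sum_tY_t^2+\frac1\lambda\ln\frac1\delta. \tag{2}$$

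*For an adapted sequence $X_1,\dots,X_n\in[0,b]$, with conditional means $\bar X_t$ given the past,*

$$\sum_t\bar X_t\le2\sum_tX_t+2b\ln\frac1\delta,\qquad\sum_tX_t\le2\sum_t\bar X_t+b\ln\frac1\delta. \tag{3}$$

*Proof.* We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and both $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. Hence the exponentials of $\sum_t(\lambda Y_t-\lambda^2Y_t^2)$, $\sum_t(\bar X_t/2-X_t)/b$ and $\sum_t(X_t-2\bar X_t)/b$ have mean at most one. Apply Markov's inequality. □

**Lemma 2** ([Meckes, 2019, Theorem 5.17])**.** *Let $O$ be uniform on $SO(d)$, and let $\phi$ be $L$-Lipschitz for the Frobenius norm. For all $t>0$,*

$$\mathbb P\big[\phi(O)\ge\mathbb E\,\phi(O)+t\big]\le\exp\Big(-\frac{(d-2)t^2}{24L^2}\Big).$$

## 3 THE EXACT RATE OF BATCH LEARNING

### 3.1 Main Results

**Definition 2** (Batch learner)**.** A *batch learner with $T$ queries* is a randomized procedure that outputs some $\hat w\in W$. It accesses the sample only through at most $T$ adaptively chosen queries of the following kinds.

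1. *Local query.* It chooses $w\in W$ and receives the germ of $\hat R_n$ at $w$. This includes the value, the subdifferential and all existing derivatives.
2. *Minimization query.* It chooses a lower semicontinuous $\Psi:\mathbb R\times W\to\mathbb R\cup\{+\infty\}$, nondecreasing in its first argument. It receives the lexicographically first minimizer of $w\mapsto\Psi(\hat R_n(w),w)$.
3. *Sampling query.* It chooses a distribution $\pi$ on $W$ and $\beta\ge0$. It receives a draw from the distribution proportional to $e^{-\beta\hat R_n(w)}\pi(dw)$.

Computation between queries is unrestricted. Penalties may be nonconvex and may depend on earlier answers. Below, $c$ denotes a sufficiently large universal constant.

**Theorem 1** (Rate of batch learning)**.** *Let $n,T\ge1$, $0<\sigma\le G$ and $d\ge(2nG/\sigma)^c\ln(2T)$. For every batch learner with $T$ queries, there is a $(G,\sigma)$-problem with piecewise linear loss on which, with probability at least $9/10$,*

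$$R(\hat w)-R^*\ge\frac1{192}\sqrt{\frac{G\sigma}n}. \tag{4}$$

*Conversely, for every $(G,\sigma)$-problem in any dimension, the minimizer $\hat w$ of $\hat R_n(w)+\sqrt{G\sigma/n}\,\|w\|^2$ satisfies $\mathbb E\,R(\hat w)-R^*\le2\sqrt{G\sigma/n}$.*

Variance penalization also uses $\hat S_n$, so it needs a separate statement. A *penalty* is any data-independent function $\Omega$ of a distribution on $W$ that is bounded below and not identically $+\infty$. A criterion $C$, which may depend on the sample in any way, is of *type* $(\Omega,\Lambda)$ if, for all $\rho$,

$$\hat R_n(\rho)+\Omega(\rho)\;\le\;C(\rho)\;\le\;\hat R_n(\rho)+\Omega(\rho)+\Lambda\sqrt{\hat S_n(\rho)}. \tag{5}$$

Taking $\Omega=+\infty$ outside point masses gives sample variance penalization with an arbitrary regularizer. The definition also covers PAC-Bayesian criteria $\hat R_n+c_1(\hat S_n\kappa/n)^{1/2}+c_2\kappa/n$, where $\kappa=\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)$, on the range $\kappa\le n$.

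**Theorem 2** (Variance penalization)**.** *Let $n,T\ge1$, $\Lambda\ge0$, $0<\sigma\le G$ and $d\ge(2n(1+\Lambda)G/\sigma)^c\ln(2T)$. For any penalties $\Omega_1,\dots,\Omega_T$, there is a $(G,\sigma)$-problem on which the following holds with probability at least $9/10$. For all $j$, every minimizer $\hat\rho$ of every criterion of type $(\Omega_j,\Lambda)$ has a mean $\hat w$ satisfying (4). Consequently, $R(\hat\rho)-R^*$ satisfies the same lower bound.*

Since the conclusion is simultaneous, no rule for selecting among these criteria can help. We first prove the upper bound, then construct the hard losses, and finally prove the two lower bounds.

### 3.2 Stability in Terms of the Variance

The next lemma is the only place where the upper bounds of this article use (1).

**Lemma 3.** *Consider a $(G,\sigma)$-problem and a continuous $\lambda$-strongly convex function $H$ on $W$. Let $y$ minimize $R+H$, and let $\hat y$ minimize $\ell(\cdot,Z)+H$. Then*

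$$\mathbb E\min\big(\ell(\cdot,Z)+H\big)\ge\min(R+H)-\frac{\sigma^2}{2\lambda},\qquad\mathbb E\|\hat y-y\|^2\le\frac{\sigma^2}{\lambda^2}.$$

*Proof.* For a finitely supported distribution $\pi$ on $W$, put

$$L_\pi(w,z)=\sum_u\pi(u)\big[\ell(u,z)+\langle g(u,z),w-u\rangle\big]\le\ell(w,z).$$

Its mean $\bar L_\pi$ satisfies $\sup_\pi\bar L_\pi=R$ on $W$. The function $\bar L_\pi(w)+H(w)$ is affine in $\pi$, and it is convex and continuous on the compact set $W$. By the minimax theorem [Fan, 1953], for each $\varepsilon>0$ some $\pi$ satisfies $\min(\bar L_\pi+H)\ge\min(R+H)-\varepsilon$. Let $w_0$ minimize $\bar L_\pi+H$, and write

$$L_\pi(w,Z)=\bar L_\pi(w)+\gamma+\langle\xi,w-w_0\rangle.$$

Here $\mathbb E\gamma=0$, and $\mathbb E\|\xi\|^2\le\sigma^2$ by (1) and Jensen's inequality. For all $w\in W$,

$$\begin{aligned}\ell(w,Z)+H(w)&\ge\min(R+H)-\varepsilon+\gamma+\langle\xi,w-w_0\rangle+\tfrac\lambda2\|w-w_0\|^2\\&\ge\min(R+H)-\varepsilon+\gamma-\|\xi\|^2/(2\lambda).\end{aligned}$$

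Taking expectations and letting $\varepsilon\to0$ gives the first claim. For the second, take expectations in $\ell(y,Z)+H(y)\ge\min(\ell(\cdot,Z)+H)+\frac\lambda2\|\hat y-y\|^2$ and use the first. □

This sharpens the stability argument of Bousquet and Elisseeff [2002].

**Proposition 1.** *Under the assumptions of Lemma 3, the minimizer $\hat w$ of $\hat R_n+H$ satisfies*

$$\mathbb E\big[R(\hat w)+H(\hat w)\big]\le\min(R+H)+\frac{2G\sigma}{\lambda n}.$$

*Proof.* Condition on $Z_1,\dots,Z_{n-1}$ and apply Lemma 3 to $nH+\sum_{i<n}\ell(\cdot,Z_i)$. We obtain a point $y$, independent of $Z_n$, with $\mathbb E\|\hat w-y\|\le\sigma/(\lambda n)$. Since $\mathbb E[R(y)-\ell(y,Z_n)]=0$, the Lipschitz property gives $\mathbb E[R(\hat w)-\ell(\hat w,Z_n)]\le2G\sigma/(\lambda n)$. By symmetry, $\mathbb E\,\ell(\hat w,Z_n)=\mathbb E\,\hat R_n(\hat w)$. Finally, $\mathbb E\min(\hat R_n+H)\le\min(R+H)$. □

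### 3.3 A Family of Hard Losses

We construct a plane that contains no good hypothesis, and near which every gradient of the empirical risk stays in the plane. Each loss has three parts. A small linear term records the example in the hypothesis. A deterministic maximum reads the whole sample from this record and tilts the descent direction. A steep term penalizes this tilt on every example outside the sample.

The steep term is modeled on Feldman [2016]. Recording and decoding the sample is an idea used by Livni [2024] and Schliserman et al. [2025] against gradient descent. Here it must be done with small variance, and must work throughout the part of the plane inside the ball.

Set

$$\alpha=\frac18\sqrt{\frac\sigma{Gn}},\qquad\mu=G\alpha,\qquad N=\Big\lceil\frac{10n^2G^2}{\sigma^2}\Big\rceil,\qquad N'=\lceil400\,n\ln N\rceil.$$

Note that $n\alpha^2\le1/64$ and $\mu n\alpha=\sigma/64$. The letter $S$ ranges over the $n$-element subsets of $\{1,\dots,N\}$. Choose unit vectors $u_S\in\mathbb R^{N'}$ with $|\langle u_S,u_{S'}\rangle|\le1/10$ for $S\ne S'$. They exist because, by Hoeffding's inequality, normalized random sign vectors violate each of the fewer than $N^{2n}/2$ conditions with probability at most $2e^{-N'/200}\le2N^{-2n}$.

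Write $v=(a,b,x,y)$ for a point of $E=\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R^{N'}$, and let $\mathbf 1_S$ be the indicator vector of $S$. Define

$$p_S=(1,0,\alpha\mathbf 1_S,0),\qquad q_S=(0,1,0,\alpha u_S),\qquad A_S(v)=\big\langle p_S-\tfrac14q_S,\,v\big\rangle-\tfrac12 .$$

For $1\le i\le N$, let

$$f_i(v)=-\mu(a+n\alpha x_i)+\mu\max_S\big(A_S(v)\big)_++\frac G2\max_{S\not\ni i}\Big(\langle u_S,y\rangle-\frac\alpha5\Big)_+, \tag{6}$$

and put $\bar f=\frac1N\sum_if_i$.

Fix an $n$-element set $I$, which will be the sample. Let $\Pi$ be the orthogonal projection onto the span of $p_I$ and $q_I$. The vector $\nu=(0,-\alpha,0,u_I)$ is orthogonal to this plane. The function

$$\tilde f(v)=\mu\max\Big\{-\langle p_I,v\rangle,\ -\tfrac14\langle q_I,v\rangle-\tfrac12\Big\}$$

is $2\mu$-Lipschitz and depends only on $\Pi v$.

**Lemma 4.**

*(a) Each $f_i$ is convex and $G$-Lipschitz. For $i$ uniform, suitable subgradients have variance at most $\sigma^2$ at every point.*

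*(b) We have $\frac1n\sum_{i\in I}f_i\ge\tilde f$ on $E$. Equality holds in a neighborhood of every $v$ with $\|v\|\le1$ and $\|v-\Pi v\|\le\alpha^2/10$.*

*(c) If $i\in I$ and $\|v\|\le1$, then $|f_i(v)-\tilde f(v)|\le G\|v-\Pi v\|$.*

*(d) If $\|v\|\le1$, then $\displaystyle\bar f(v)-\min_{\|v'\|\le1}\bar f(v')\ge\frac\mu{12}+\frac G4\langle\nu,v\rangle$.*

*Proof.* (a) Convexity is clear. As $\|p_S-q_S/4\|\le2$ and $\mu\le G/8$, the Lipschitz constant is at most $\mu+\sigma/64+2\mu+G/2\le G$.

Choose subgradients by breaking ties in a fixed order. At a given $v$, let $S^*$ be the first maximizer of $\langle u_S,y\rangle$ over all $S$. The last term of (6) has the same subgradient for all $i\notin S^*$. The second term does not depend on $i$, and the varying part of the gradient of the first has norm $\sigma/64$. The variance is therefore at most $2(\sigma/64)^2+2G^2n/N\le\sigma^2$.

(b) The first term of (6) averages over $I$ to $-\mu\langle p_I,v\rangle$. Keeping only $S=I$ in the second term and dropping the third gives $\tilde f$, which proves the inequality.

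For the equality, write $\Pi v=sp_I+tq_I$. The vectors $p_I,q_I$ are orthogonal with norms at least one, so $|s|,|t|\le1$. Let $S\ne I$. Then $\langle u_S,y\rangle\le\alpha/10+\alpha^2/10<\alpha/5$. Hence, for $i\in I$, the last term of (6) vanishes near $v$. Next, for every $S'$,

$$A_{S'}(\Pi v)=s\big(1+\alpha^2|S'\cap I|\big)-\frac t4\big(1+\alpha^2\langle u_{S'},u_I\rangle\big)-\frac12,\qquad|A_{S'}(v)-A_{S'}(\Pi v)|\le\frac{\alpha^2}5 .$$

Suppose that $A_S(v)\ge0$. Then

$$s-\frac t4\ge\frac12-\frac1{64}-\frac{\alpha^2}{40}-\frac{\alpha^2}5>0.48 .$$

In particular $s>0$, and since $|S\cap I|\le n-1$,

$$A_I(v)-A_S(v)\ge\alpha^2\Big(s-\frac t4-\frac1{40}-\frac25\Big)>0 .$$

Thus $A_S(v)<\max\{A_I(v),0\}$ for every $S\ne I$. These strict inequalities persist near $v$, where we obtain

$$f_i=-\mu(a+n\alpha x_i)+\mu(A_I)_+\qquad(i\in I). \tag{7}$$

The average of (7) over $I$ is $\tilde f$.

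(c) At $\Pi v$, the coordinates $x_i$ with $i\in I$ are all equal. So (7) gives $f_i(\Pi v)=\tilde f(\Pi v)=\tilde f(v)$, and we conclude by (a).

(d) At $(2/3,2/3,0,0)$, every $f_i$ equals $-2\mu/3$. For the lower bound, replace $\max_S(A_S)_+$ by the average of $A_S$ over all $S$. The terms in $a$ and $x$ then cancel, so the first two terms of (6) contribute at least $-\mu(b/4+\alpha/4+1/2)$ to $\bar f$. At least half of the indices lie outside $I$, so the third contributes at least $\frac G4(\langle u_I,y\rangle-\alpha/5)$. Using $\mu=G\alpha$ and $\alpha\le1/8$,

$$\bar f(v)+\frac{2\mu}3\ge\mu\Big(\frac16-\frac1{32}-\frac1{20}\Big)+\frac G4\langle\nu,v\rangle\ge\frac\mu{12}+\frac G4\langle\nu,v\rangle.\qquad\square$$

### 3.4 Proofs of the Theorems

We hide $E$ by a random rotation, a standard device in oracle lower bounds [Woodworth and Srebro, 2016]. Let $D=\dim E$, and let $U:\mathbb R^d\to E$ consist of the first $D$ rows of a uniform element of $SO(d)$. Define the loss $\ell(w,(U,i))=f_i(Uw)$, and let $\mathcal D_U$ be the law of $(U,i)$ for $i$ uniform. By Lemma 4(a), each $U$ gives a $(G,\sigma)$-problem. It suffices to prove the probability bounds with $U$ random, since they then hold for some fixed $U$.

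With probability at least $1-n^2/(2N)\ge19/20$, the sampled indices are distinct. We condition on their set $I$, which is independent of $U$. Put

$$\tilde R(w)=\tilde f(Uw),\qquad\Delta(w)=\|Uw-\Pi Uw\|.$$

The function $\tilde R$ depends on $U$ only through $\Pi U$, and $\hat R_n\ge\tilde R$. Since $U$ maps $W$ onto the unit ball of $E$, Lemma 4(d) gives, for $w\in W$,

$$\langle\nu,Uw\rangle\ge-\frac\alpha6\quad\Longrightarrow\quad R(w)-R^*\ge\frac\mu{24}=\frac1{192}\sqrt{\frac{G\sigma}n}. \tag{8}$$

Given $\Pi U$, the rest of $U$ is determined by a uniform element of $SO(d-2)$. For fixed $w\in W$, the quantity $\Delta(w)$ is a 1-Lipschitz function of this element, with second moment at most $D/(d-2)$. Lemma 2 yields

$$\mathbb P\big[\Delta(w)>\epsilon\mid\Pi U\big]\le e^{-(d-4)\epsilon^2/96}\qquad\text{whenever }\epsilon\ge2\sqrt{D/(d-2)}. \tag{9}$$

Both $D$ and $1/\alpha$ are bounded by fixed powers of $2nG/\sigma$.

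*Proof.* (Theorem 1) The upper bound is Proposition 1 with $H=\frac\lambda2\|\cdot\|^2$ and $\lambda=2\sqrt{G\sigma/n}$.

For the lower bound, consider an auxiliary run of the learner in which $\tilde R$ replaces $\hat R_n$. Record the point of each local query, the answer to each other query, and the output. Given $\Pi U$, these at most $T+1$ points are independent of $U$. By (9) and the assumption on $d$, with probability at least $19/20$ they all satisfy $\Delta\le\alpha^2/10$. By Lemma 4(b), $\hat R_n=\tilde R$ near each of them.

We couple the actual run with the auxiliary run, using the same internal randomness, so that they agree on this event.

- A local query has the same answer in both runs.
- For a minimization query, $\Psi(\hat R_n(w),w)\ge\Psi(\tilde R(w),w)$ everywhere, with equality at the auxiliary answer. So that answer is an actual minimizer, and every actual minimizer is an auxiliary minimizer. The first minimizers therefore coincide.
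- For a sampling query, generate the actual answer by rejection sampling. Draw $w$ from the Gibbs distribution of $\tilde R$, accept it with probability $e^{-\beta(\hat R_n(w)-\tilde R(w))}\le1$, and repeat if necessary. Use the auxiliary answer as the first proposal. On our event it is accepted.

On this event, the common output satisfies $|\langle\nu,U\hat w\rangle|\le\|\nu\|\Delta(\hat w)\le\alpha^2/5\le\alpha/6$. Now (8) applies. □

*Proof.* (Theorem 2) The idea is that a good minimizer could be improved by slightly rotating $U$, whereas the optimal value hardly depends on $U$. Fix one penalty $\Omega$, and put

$$\phi(U)=\inf_\rho\big[\mathbb E_{w\sim\rho}\tilde f(Uw)+\Omega(\rho)\big],\qquad\zeta=\frac{\mu\alpha^2}{7776}.$$

The function $\phi$ is finite and $2\mu$-Lipschitz in $U$.

*Step 1: every minimizer nearly attains $\phi(U)$.* Choose $\rho_0$, depending only on $\Pi U$, that attains $\phi(U)$ up to $\zeta$. Let $\bar\Delta^2=\mathbb E_{w\sim\rho_0}\Delta(w)^2$ and $\epsilon=\zeta/(2G(1+\Lambda))$. We have $\bar\Delta^2\le\epsilon^2+\rho_0\{\Delta>\epsilon\}$. By (9) and Markov's inequality, $\bar\Delta\le2\epsilon$ except with probability $\epsilon^{-2}e^{-(d-4)\epsilon^2/96}$.

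Lemma 4(c) gives $\hat R_n(\rho_0)\le\tilde R(\rho_0)+G\bar\Delta$ and $\hat S_n(\rho_0)\le G^2\bar\Delta^2$. So when $\bar\Delta\le2\epsilon$, every minimizer $\hat\rho$ of every criterion satisfying (5) obeys

$$\tilde R(\hat\rho)+\Omega(\hat\rho)\le C(\hat\rho)\le C(\rho_0)\le\phi(U)+2\zeta. \tag{10}$$

*Step 2: the rotation.* Let $\chi=p_I/\|p_I\|^2+4q_I/\|q_I\|^2$. For all real $s$ and $t$, we have $\tilde f(v+s\chi+t\nu)=\tilde f(v)-\mu s$. The matrix $B=\nu\chi^\top-\chi\nu^\top$ is skew-symmetric, and its operator norm satisfies $\|B\|^2=\|\chi\|^2\|\nu\|^2\le18$. Let $Q=e^{\theta B}$ with $\theta=\alpha/216$. This is a rotation of $E$, and $\|Q-\mathrm{Id}-\theta B\|\le9\theta^2$. Hence, for $\|v\|\le1$,

$$\tilde f(Qv)\le\tilde f(v)+\mu\theta\langle\nu,v\rangle+18\mu\theta^2. \tag{11}$$

Since $QU$ has the same law as $U$, Lemma 2 gives

$$\phi(QU)\ge\phi(U)-\zeta \tag{12}$$

except with probability $2\exp\big(-(d-2)\zeta^2/(384\mu^2)\big)$.

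*Step 3: conclusion.* By the assumption on $d$, (10) and (12) hold for all $T$ penalties with probability at least $19/20$. Suppose that the mean $\hat w$ of some minimizer $\hat\rho$ had $\langle\nu,U\hat w\rangle<-\alpha/6$. Averaging (11) over $\hat\rho$ and using (10), we would get

$$\phi(QU)<\phi(U)+2\zeta-\mu\theta\Big(\frac\alpha6-18\theta\Big)=\phi(U)-\zeta,$$

contrary to (12). So (8) applies to $\hat w$. Finally, $R(\hat\rho)\ge R(\hat w)$ by convexity. □

## 4 COMPARISON WITH ONLINE LEARNING

We now show that the obstruction disappears when the examples are processed one at a time.

### 4.1 Proximal Updates and an Instantaneous Variance Estimator

For $w\in W$ and $\eta>0$, let $P_\eta(w,z)$ be the minimizer of $u\mapsto\ell(u,z)+\|u-w\|^2/(2\eta)$. Let $\ell_\eta(w,z)$ be the minimum value, and put $R_\eta(w)=\mathbb E\,\ell_\eta(w,Z)$. By strong convexity, for all $u\in W$,

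$$\ell(u,z)+\frac{\|u-w\|^2}{2\eta}\ge\ell_\eta(w,z)+\frac{\|u-P_\eta(w,z)\|^2}{2\eta}. \tag{13}$$

The Lipschitz property, together with (13) at $u=w$, gives

$$\|P_\eta(w,z)-w\|\le\eta G,\qquad R(w)\le R_\eta(w)+\eta G^2/2. \tag{14}$$

The algorithm makes proximal updates with a constant step, and refines each iterate on the next few examples with rapidly decreasing steps. Refinement by decreasing proximal steps is also used by Davis et al. [2021].

**Algorithm 1.** Let $K=\lceil\log_2\log_2(4n)\rceil$, $\eta_k=\eta\,2^{1-k-2^k}$ and $w_0=0$. For $t=0,\dots,n-1$:

- set $w_{t,0}=w_t$;
- set $w_{t,k+1}=P_{\eta_k}(w_{t,k},Z_{t+k+1})$ for $0\le k<K$;
- output $h_t=w_{t,K}$, and continue from $w_{t+1}=w_{t,1}$.

Peel et al. [2013] compare the *losses* of a hypothesis on two consecutive examples. We borrow this device, but compare the two *updates*:

$$\hat v_{t,k}=\frac{\|P_{\eta_k}(w_{t,k},Z_{t+k+1})-P_{\eta_k}(w_{t,k},Z_{t+k+2})\|^2}{2\eta_k^2},\qquad\hat V_n=\frac1n\sum_{t=0}^{n-1}\sum_{k=0}^{K-1}2^{-k-1}\hat v_{t,k}.$$

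All these quantities can be computed in one pass over $n+K$ examples, with at most $2K$ proximal steps per example.

### 4.2 An Empirical Bernstein Inequality for the Excess Risk

**Theorem 3** (Empirical Bernstein inequality for the excess risk)**.** *For every $(G,\sigma)$-problem, every $0<\eta\le1/(2G)$ and every $0<\delta\le1$, with probability at least $1-\delta$,*

$$\frac1n\sum_{t=0}^{n-1}R(h_t)-R^*\le24\,\eta\hat V_n+\frac{17}{\eta n}\ln\frac2\delta. \tag{15}$$

*Proof.* Write $\mathbb E_s$ for expectation given $Z_1,\dots,Z_s$, and let $L=\ln(2/\delta)$. Put $v_{t,k}=\mathbb E_{t+k+1}\hat v_{t,k}$ and $V_n=\sum_{t,k}2^{-k-1}v_{t,k}$.

We first bound the cost of the refinement. Using $P_{\eta_k}(w_{t,k},z)$ as a candidate in the next proximal problem gives

$$\ell_{\eta_{k+1}}(w_{t,k+1},z)\le\ell_{\eta_k}(w_{t,k},z)+\frac{\|P_{\eta_k}(w_{t,k},z)-w_{t,k+1}\|^2}{2\eta_{k+1}}.$$

Integrate over $z\sim\mathcal D$. The last term becomes $v_{t,k}\,\eta_k^2/\eta_{k+1}=8\eta\,2^{-k-1}v_{t,k}$. Sum over $k$ and $t$, and use (14) with $\eta_0=\eta$ and $\eta_K\le\eta/n$:

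$$\sum_tR(h_t)\le\sum_tR_\eta(w_t)+8\eta V_n+\frac{\eta G^2}2. \tag{16}$$

Next, integrating (13) with $u=w^*$ gives

$$R_\eta(w_t)-R^*\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\eta}+Y_{t+1},$$

where $Y_{t+1}=\big(\|w_{t+1}-w^*\|^2-\mathbb E_t\|w_{t+1}-w^*\|^2\big)/(2\eta)$ is a martingale difference. The function $\|\cdot-w^*\|^2$ is 4-Lipschitz on $W$, so

$$|Y_{t+1}|\le\frac2\eta\int\|w_{t+1}-P_\eta(w_t,z)\|\,\mathcal D(dz).$$

Thus $|Y_{t+1}|\le4G$ and $Y_{t+1}^2\le8v_{t,0}$. By (2) with $\lambda=\eta/4$, with probability at least $1-\delta/2$,

$$\sum_t\big(R_\eta(w_t)-R^*\big)\le\frac1{2\eta}+4\eta V_n+\frac{4L}\eta. \tag{17}$$

Finally, let $X_s=\sum_{t+k+2=s}2^{-k-1}\hat v_{t,k}$. This sequence is adapted and lies in $[0,2G^2]$ by (14). It satisfies $\sum_sX_s=n\hat V_n$ and $\sum_s\mathbb E_{s-1}X_s=V_n$. By (3), we have $V_n\le2n\hat V_n+4G^2L$ with probability at least $1-\delta/2$. Combining this with (16), (17) and $\eta G^2\le1/(4\eta)$ gives

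$$\sum_t\big(R(h_t)-R^*\big)\le24\eta n\hat V_n+\frac{16L+5/8}\eta .$$

As $L\ge\ln2>5/8$, this proves (15). □

The right-hand side of (15) is observable, so the learner can minimize it.

**Corollary 1.** *Let $J=1+\lceil\log_2n\rceil$ and $L=\ln(4J/\delta)$. On a $(G,\sigma)$-problem, run Algorithm 1 on the same stream for each $\eta=2^{-j}/G$, $1\le j\le J$. Select the run that minimizes $\hat B=24\eta\hat V_n+17L/(\eta n)$, and let $\bar h$ be the mean of its hypotheses. With probability at least $1-\delta$,*

$$R(\bar h)-R^*\le\hat B\le130\,\sigma\sqrt{\frac Ln}+164\,\frac{GL}n.$$

*Proof.* The first inequality holds with probability at least $1-\delta/2$, by Theorem 3, convexity and a union bound.

For the second, $\eta_k^2\,\mathbb E_{t+k}\hat v_{t,k}$ is the variance of $P_{\eta_k}(w_{t,k},Z)$ over $Z$. By Lemma 3, it is at most $\eta_k^2\sigma^2$. Hence $\sum_s\mathbb E_{s-2}X_s\le n\sigma^2$. Apply the second inequality of (3) separately to even and to odd $s$. With probability at least $1-\delta/2$, every run satisfies $n\hat V_n\le2n\sigma^2+4G^2L$, so its bound is at most $48\eta\sigma^2+41L/(\eta n)$. The grid contains a point of $[\eta^*/2,\eta^*]$, where $\eta^*=\min\{1/(2G),\sqrt{L/n}/\sigma\}$. Substituting this point gives the claim. □

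At fixed confidence and up to $\ln\ln n$ factors, the batch lower bound exceeds this guarantee by a factor of order $\sqrt{G/\sigma}$ whenever $G/\sqrt n\le\sigma\le G$. The online guarantee holds in every dimension, and the algorithm does not use $\sigma$.

## 5 THE PEGASOS OBJECTIVE WITH TWO BATCHES

Pegasos [Shalev-Shwartz et al., 2011] minimizes the empirical version of

$$F(w)=R(w)+\frac\lambda2\|w\|^2.$$

We consider this objective on $W$ for a general $(G,\sigma)$-problem, and write $F^*$ for its minimum. Its classical excess is of order $G^2/(\lambda n)$ [Shalev-Shwartz et al., 2009].

Proposition 1 improves this to $2G\sigma/(\lambda n)$ for the empirical minimizer. That order cannot be improved in general. Indeed, for $\lambda=\frac1{192}\sqrt{G\sigma/n}$, Theorem 1 gives a problem on which $F(\hat w)-F^*\ge\lambda/2$ with probability at least $9/10$. A second minimization on fresh examples removes the remaining factor $G$ from the leading term.

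**Theorem 4** (Two batches)**.** *Consider a $(G,\sigma)$-problem, $\lambda>0$, $n\ge3$ and $m=\lfloor n/3\rfloor$. Draw $j$ uniformly from $\{m+1,\dots,2m\}$, let $\lambda'=2\lambda\sqrt{Gm/\sigma}$, and set*

$$\hat w_1=\arg\min_w\ \frac1j\sum_{i=1}^j\ell(w,Z_i)+\frac\lambda2\|w\|^2,$$

$$\hat w_2=\arg\min_w\ \frac1m\sum_{i=2m+1}^{3m}\ell(w,Z_i)+\frac\lambda2\|w\|^2+\frac{\lambda'}2\|w-\hat w_1\|^2 .$$

*Then*

$$\mathbb E\,F(\hat w_2)-F^*\le\frac1{2\lambda}\Big(\frac{5\sigma^2}m+\frac{G^2}{m^3}\Big).$$

*In particular, the choice $\lambda=(5\sigma^2/m+G^2/m^3)^{1/2}$ gives $\mathbb E\,R(\hat w_2)-R^*\le\sigma\sqrt{5/m}+G/m^{3/2}$.*

*Proof.* For a fixed $j$, let $H_j=\sum_{i\le j}\ell(\cdot,Z_i)+\frac{j\lambda}2\|\cdot\|^2$ and $a_j=\mathbb E\min H_j$. An average of $j$ losses has subgradient variance at most $\sigma^2/j$. Lemma 3 and evaluation at the minimizer of $F$ therefore give

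$$jF^*-\frac{\sigma^2}{2\lambda}\le a_j\le jF^*. \tag{18}$$

Let $y_j$ minimize $H_{j-1}+F$. Condition on $Z_1,\dots,Z_{j-1}$ and apply Lemma 3 to $H_{j-1}+\frac\lambda2\|\cdot\|^2$, which is $j\lambda$-strongly convex. We get

$$\mathbb E\|\hat w_1-y_j\|^2\le\frac{\sigma^2}{\lambda^2j^2},\qquad a_j\ge a_{j-1}+\mathbb E\,F(y_j)-\frac{\sigma^2}{2\lambda j}.$$

Now average over $j$. The differences $a_j-a_{j-1}$ telescope, and (18) yields $\mathbb E\,F(y_j)\le F^*+\sigma^2/(\lambda m)$.

Apply Proposition 1 to the second batch, conditionally on $j$ and the first $2m$ examples, and compare with the point $y_j$:

$$\mathbb E\,F(\hat w_2)-F^*\le\frac{\sigma^2}{\lambda m}+\frac{\lambda'\sigma^2}{2\lambda^2m^2}+\frac{2G\sigma}{\lambda'm}=\frac{\sigma^2}{\lambda m}+\frac2\lambda\Big(\frac{\sigma^2}m\Big)^{3/4}\Big(\frac{G^2}{m^3}\Big)^{1/4}.$$

The inequality $x^{3/4}y^{1/4}\le(3x+y)/4$ proves the first claim. The second follows from $R\le F$ and $F^*\le R^*+\lambda/2$. □

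## 6 CONCLUSION AND OUTLOOKS

For nonsmooth convex learning in high dimension, the benefit of a small variance depends on how the sample is accessed. The batch learners of Definition 2 and the variance-penalized criteria (5) have optimal rate $\sqrt{G\sigma/n}$. Two disjoint batches give the Bernstein rate. An online algorithm reaches it up to $\ln\ln n$ factors by minimizing an observable bound.

Three questions remain. First, our lower bounds do not cover every conceivable function of $\hat R_n$; for example, a learner allowed to *maximize* it is outside Definition 2. Second, the hard losses are maxima of many affine functions, and we make no claim of a separation for the binary hinge loss. Third, we do not know whether the remainder $G/n^{3/2}$ is optimal for two batches.
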